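# A Short Proof of the 1/2-Approximation for the Multiple Knapsack Problem with Assignment Restrictions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the multiple knapsack problem with assignment restrictions (MKAR), weighted items are packed into knapsacks of given capacities. Each item may use only certain knapsacks, each large enough to hold it alone. Dawande, Kalagnanam, Keskinocak, Ravi and Salman proved that an assignment of weight at least half the value of the linear programming (LP) relaxation can be found in polynomial time. We give a short, self-contained proof that computes no fractional solution. The algorithm is a loop of push-relabel type: a knapsack that is not full takes an admissible item from a lower level, or else moves up one level. An empty level certifies the ratio.

The same loop handles the bicriteria problem of reaching a feasible target weight with minimum utilized capacity. We obtain an $(\alpha,6\alpha)$-approximation for every $\alpha\in[1/3,1/2]$. This includes both pairs of ratios, $(1/3,2)$ and $(1/2,3)$, stated by Dawande et al.

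**Keywords:** multiple knapsack, approximation algorithms, push-relabel.

## 1 Introduction

This paper concerns the *Multiple Knapsack Problem with Assignment Restrictions* (MKAR), which Dawande et al. [DKKRS98] introduced to model inventory matching in steel production.

An instance has items $N=\{1,\dots,n\}$ with real weights $w_j>0$ and knapsacks $M=\{1,\dots,m\}$ with real capacities $c_i>0$. Knapsack $i$ has a set $B_i\subseteq N$ of *admissible* items. A *feasible assignment* gives each knapsack $i$ a bundle $S_i$ of items so that:

(1) The bundles are pairwise disjoint.

(2) $S_i\subseteq B_i$ for every $i$.

(3) The weight of $S_i$ is at most $c_i$ for every $i$.

The basic objective is to maximize the assigned weight. In the bicriteria problem a target weight $T>0$ must be reached, and the objective is to minimize the *utilized capacity*, the total capacity of the nonempty knapsacks.

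The main theorem of [DKKRS98] (Theorem 10 with Corollary 11) gives a polynomial time 1/2-approximation for the basic objective, measured against the LP relaxation. We prove this guarantee by a simpler algorithm with a simpler analysis, and then derive the bicriteria guarantees.

Section 1.1 fixes notation, and Section 1.2 describes the results and earlier work. Section 2 treats assigned weight, Section 3 treats the bicriteria problem, and Section 4 concludes. The proofs are in the Appendix and use no outside results.

### 1.1 Preliminaries

We write $w(S)$ for the total weight of a set $S$ of items and $c(X)$ for the total capacity of a set $X$ of knapsacks. We put $B(X)=\bigcup_{i\in X}B_i$. Running times count arithmetic operations and comparisons.

As in [DKKRS98], we assume throughout that **$w_j\le c_i$ whenever $j\in B_i$**. Deleting the pairs that violate this does not change the feasible assignments. The LP relaxation is formed after this deletion:

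$$
\begin{aligned}
\max\quad &\sum_{i\in M}\sum_{j\in B_i}w_jx_{ij}\\
\text{subject to}\quad &\sum_{j\in B_i}w_jx_{ij}\le c_i, && i\in M,\\
&\sum_{i:\,j\in B_i}x_{ij}\le 1, && j\in N,\\
&x\ge 0 .
\end{aligned}
$$

Its value $LP$ is at least the maximum assigned weight $OPT$.

### 1.2 Summary of Results

We first find a feasible assignment of weight at least $LP/2$ in $O(m^2n)$ time.

The earlier proofs of this bound known to us start from an optimal fractional solution. Dawande et al. compute a maximum flow, pass to a vertex, show that its fractional edges form a forest, and alternate two kinds of rounding step. The bound also follows from the rounding of Shmoys and Tardos [ST93], which extends [LST90] and rests on the integrality of the bipartite matching polytope; see Chekuri and Khanna [CK05]. Our proof needs no LP or flow algorithm, no fact about polytopes, and no rounding of fractions. It uses only that levels never decrease and that $m$ knapsacks cannot occupy $m+1$ levels.

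Filling the knapsacks optimally one after another also has a short analysis [DKKRS98], [CKR06]. However, each step is NP-hard. With an approximation scheme for the steps the ratio drops to $1/(2+\epsilon)$, and the analysis gives no bound in terms of $LP$. Heavier methods achieve ratios above 1/2 relative to $OPT$ [NBY06]. Relative to $LP$, the ratio 1/2 is best possible.

The ingredients of our algorithm are known. Levels and the empty-level argument come from the push-relabel method of Goldberg and Tarjan [GT88]. The closest earlier work is that of Gairing, Lücking, Mavronicolas and Monien [GLMM04], who use this method with whole jobs to approximate the makespan under assignment restrictions; see also [GMW05]. Keeping the better part of a knapsack overfilled by one item is standard [CK05]. Our contribution is the observation that, when underfilled knapsacks pull items, these ingredients alone prove the MKAR theorem.

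For the bicriteria problem with a feasible target, we give one polynomial time algorithm with ratios $(\alpha,6\alpha)$ for any $\alpha\in[1/3,1/2]$. The two endpoints are stated in [DKKRS98] for two different algorithms. Section 3.2 shows that the algorithm proposed there for $(1/2,3)$ does not attain those ratios.

## 2 Maximizing Assigned Weight

In this section, we let each knapsack overflow by one item, which costs at most a factor of 2 to repair. We then show that with this freedom the full weight $LP$ can be assigned.

### 2.1 Overfilling and Trimming

**Definition 2.1** *Disjoint bundles $S_i\subseteq B_i$ form a near-feasible assignment if every nonempty $S_i$ has an item whose removal leaves weight at most $c_i$. Knapsack $i$ is full if $w(S_i)\ge c_i$.*

To *trim* a near-feasible assignment, leave alone each bundle that fits. Split every other bundle into the item of Definition 2.1 and the rest, and keep the heavier part. Both parts fit, so the result is feasible and retains at least half the weight of every bundle.

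### 2.2 Pulling Items: A 1/2-Approximation Algorithm

Each knapsack has an integer *level*. The level of an item is the level of the knapsack holding it, or 0 if the item is unassigned.

**Algorithm Pull:**

Initialize: every knapsack is empty and has level 1.

(1) While some knapsack $i$ of level at most $m$ is not full:

- (1.a) If some item of $B_i$ has a lower level than $i$, move it to $i$, whether or not it fits.
- (1.b) Otherwise, raise the level of $i$ by one.

(2) Choose a level $t\in\{1,\dots,m+1\}$ that contains no knapsack. Return the bundles and the set $H$ of knapsacks below level $t$.

The level $t$ exists because there are only $m$ knapsacks.

**Lemma 1** *Algorithm Pull runs in $O(m^2n)$ time and returns a near-feasible assignment in which*

*(i) every knapsack in $H$ is full, and*

*(ii) every item admissible to a knapsack outside $H$ is held by a knapsack outside $H$.*

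Properties (i) and (ii) show that no fractional solution outweighs the bundles. This gives the main theorem.

**Theorem 2** *If $w_j\le c_i$ for all admissible pairs, then Algorithm Pull followed by trimming finds a feasible assignment of weight at least $LP/2$ in $O(m^2n)$ time. In particular, it is a 1/2-approximation algorithm for MKAR, and $LP\le 2\,OPT$.*

As noted in [DKKRS98], the last inequality is asymptotically tight. One knapsack of capacity 2 and two items of weight $1+\epsilon$ give $LP=2$ and $OPT=1+\epsilon$.

## 3 The Bicriteria Problem

Suppose that some feasible assignment has weight at least $T$, and let $C^*$ be the least utilized capacity of such an assignment. An *$(\alpha,\beta)$-approximation* is a feasible assignment with weight at least $\alpha T$ and utilized capacity at most $\beta C^*$.

### 3.1 Opening Knapsacks Greedily

We take two devices from [DKKRS98]: guessing the largest knapsack of an optimum solution, and opening knapsacks by their ratio of remaining admissible weight to capacity. We open the guessed knapsack first, as in the partial enumeration of [KMN99].

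A knapsack is *unopened*, *active* or *retired*. The bundle of a retired knapsack is final, and its items are *deleted*. Let $D$ be the set of deleted items, and let $RA_i=w(B_i\setminus D)$.

**Algorithm Bicriteria Pull:**

Make one run for each knapsack $k$, using only the knapsacks of capacity at most $c_k$. A run starts with all of these unopened and repeats the following round.

(1) In the first round, open $i=k$. In later rounds, open the unopened knapsack $i$ with the largest $RA_i/c_i$.

(2) Empty the active knapsacks. If $RA_i\le c_i$, call $i$ *light*, give it all of $B_i\setminus D$, and retire it. Otherwise, call $i$ *heavy* and make it active.

(3) Apply Algorithm Pull to the active knapsacks and the undeleted items. The knapsacks in the returned set $H$ stay active. The others retire with their untrimmed bundles.

(4) Let $W$ be the weight that trimming all current bundles would leave. If $W\ge\alpha T$, record the trimmed assignment and end the run. Otherwise, if no knapsack is unopened, abandon the run.

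Output the recorded assignment of least utilized capacity.

At the end of a round, let $F$ be the set of heavy knapsacks, let $W_L$ be the weight held by the light knapsacks, and put
$$Q=c(H)+w(D).$$
This quantity controls both the assigned weight and the capacity of the heavy knapsacks.

**Lemma 3** *At the end of every round:*

*(i) $Q+W_L\le 2W$;*

*(ii) $c(F)\le 2Q$, and $c_i\le Q$ for each $i\in F$.*

The greedy rule controls the capacity of the light knapsacks, and we obtain the following.

**Theorem 4** *Let $1/3\le\alpha\le 1/2$, and suppose that some feasible assignment has weight at least $T$. Then Algorithm Bicriteria Pull finds an $(\alpha,6\alpha)$-approximation in $O(m^4n)$ time. In particular, the ratios $(1/3,2)$ and $(1/2,3)$ are both attainable in polynomial time.*

### 3.2 A Remark on Modified Greedy

Theorems 5 and 15 of [DKKRS98] claim the ratios 1/2 and $(1/2,3)$ for an algorithm called Modified Greedy and for its bicriteria version. Both claims fail when its greedy steps take items by decreasing weight, the only order specified there.

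Take three knapsacks with capacities 20, 20 and 12, and the following items:

- one of weight 12, admissible to knapsacks 1 and 3;
- one of weight 11, admissible to knapsack 2;
- four of weight 10, admissible to knapsacks 1 and 2.

The ratio rule selects the knapsacks in the order 1, 2, 3, and they receive weights 12, 11 and 0. The total is 23, whereas $OPT=52$. With $T=52$, the second phase of the bicriteria version does not increase this total.

The abstract of the journal version [DKKSR00] lists neither result. Theorems 2 and 4 show that the guarantees themselves are attainable.

## 4 Conclusions

We have derived the 1/2-approximation for MKAR, the bound of 2 on the integrality gap, and both bicriteria guarantees from one lemma about a loop with two rules. Our aim was simplicity, and we do not claim that the bicriteria ratios are optimal. It would be interesting to find an equally short argument for the ratios $(1/2,2)$.

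## 5 Appendix

**Proof of Lemma 1** Every step raises an item or a knapsack, and no level ever decreases or exceeds $m+1$. So the algorithm stops. Since items never descend, knapsack $i$ needs only one pass through $B_i$ at each level, which gives the time bound.

A knapsack receives an item only when it is not full. Hence a nonempty bundle $S_i$ without its newest item weighs less than $c_i$, and the assignment is near-feasible.

A knapsack in $H$ ends at level at most $m$, so it is full. This is (i).

A knapsack $i\notin H$ ends above level $t$. When it rose from $t$ to $t+1$, every item of $B_i$ had level at least $t\ge1$, and this remains true. Each such item is therefore held by a knapsack outside $H$. This is (ii). □

**Proof of Theorem 2** A fractional solution puts weight at most $c(H)$ into the knapsacks of $H$, and at most $w(B(M\setminus H))$ into the others. By Lemma 1,
$$LP\;\le\;c(H)+w(B(M\setminus H))\;\le\;\sum_{i\in H}w(S_i)+\sum_{i\notin H}w(S_i).$$
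Trimming retains at least half of the right-hand side. □

**Proof of Lemma 3** By Lemma 1(i), the bundles of the active knapsacks weigh at least $c(H)$. Those of the retired knapsacks weigh $w(D)$. Trimming retains at least half of every bundle and the whole of every light bundle. This gives (i).

For (ii), Step (2) and Lemma 1(ii) show that
$$B_i\subseteq D\quad\text{for every retired knapsack } i. \tag{1}$$

Suppose that a round deletes items of total weight $\Delta$. Consider the knapsacks that are active at its start and retire during it. At the start they were full and held disjoint sets of undeleted items. By (1), the round deletes all these items, so these knapsacks have total capacity at most $\Delta$. The only other heavy knapsack that can retire in the round is the newly opened knapsack $i$. If it does, then $c_i<RA_i\le\Delta$, where $RA_i$ is measured at opening.

Summing over the rounds, the retired heavy knapsacks have total capacity at most $2w(D)$. Thus $c(F)\le c(H)+2w(D)\le 2Q$.

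Finally, a heavy knapsack $i$ satisfies $c_i\le c(H)$ if it is active, and $c_i<w(B_i)\le w(D)$ if it is retired. □

**Proof of Theorem 4** There are at most $m^2$ rounds in all, so Lemma 1 gives the running time.

Fix an assignment of weight at least $T$ with utilized capacity $C^*$, and note that $T\le C^*$. Let $k$ be its largest nonempty knapsack, and put $R=C^*-c_k$. We analyze the run for $k$.

At the end of a round, let $\rho$ be the largest value of $\min\{1,RA_i/c_i\}$ over the unopened knapsacks, or 0 if there are none. The fixed assignment uses deleted items of weight at most $w(D)$. Of the undeleted items, it puts nothing into retired knapsacks by (1), at most $c(H)$ into active ones, and at most $\rho c_i$ into each unopened knapsack $i$. Since $k$ has been opened,
$$T\le Q+\rho R. \tag{2}$$
If no knapsack is unopened, then (2) and Lemma 3(i) give $W\ge T/2\ge\alpha T$. So the run is not abandoned.

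If the run ends after one round, it utilizes capacity at most $c_k\le C^*$. Otherwise, evaluate all quantities at the end of the next-to-last round, and write $\gamma=2\alpha\in[2/3,1]$. The run did not stop then, so
$$Q+W_L\le 2W<\gamma T. \tag{3}$$
In particular $Q<T$, and so $\rho>0$ by (2).

Let $C_L$ be the total capacity of the light knapsacks other than $k$. Each of them had the largest ratio when it was opened, and ratios never increase. Hence $W_L\ge\rho C_L$. Substituting this and (2) into (3) gives $(1-\gamma)Q+\rho C_L<\gamma\rho R$. Dividing by $\rho$ and using $\rho\le1$, we obtain
$$(1-\gamma)Q+C_L<\gamma R. \tag{4}$$
The heavy knapsacks have total capacity at most $2Q$, and the last round opens one further knapsack, of capacity at most $c_k$.

*Case 1: $k$ is heavy.* Lemma 3(ii) and (3) give $c_k\le Q<\gamma C^*$. Then (4) gives $C_L+c_k<\gamma R+\gamma c_k=\gamma C^*$. The utilized capacity is at most
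$$2Q+C_L+c_k<3\gamma C^*.$$

*Case 2: $k$ is light.* Knapsack $k$ holds all of $B_k$, so $T\le w(B_k)+R\le W_L+R$. Then (3) gives $Q<\gamma R$, and (4) gives $C_L<\gamma R$. Since $3\gamma\ge2$, the utilized capacity is at most
$$2Q+C_L+2c_k<3\gamma R+2c_k\le 3\gamma C^*.$$

In both cases the run records an assignment with weight at least $\alpha T$ and utilized capacity at most $3\gamma C^*=6\alpha C^*$. □
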